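\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\vc}{{\mathsf{VC}}}
\newcommand{\error}{{\mathsf{error}}}
\newcommand{\sign}{{\mathsf{sign}}}
\newcommand{\scomp}{{\#\mathsf{CompL}}}
\newcommand{\cF}{{\mathcal F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Comparative Learning: A Short Proof by Polling Shattered Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In comparative learning, the labels come from a source class $S$ and the
learner competes with a benchmark class $B$. Hu and Peale proved that the
sample complexity of this task is characterized by the mutual VC dimension
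$\vc(S,B)$. Their upper bound rests on the agnostic learnability of partial
hypothesis classes, which was established using one-inclusion graphs,
boosting, and sample compression.

We give a short, self-contained proof of their theorem, with the same bounds
and in the same generality. One extremal choice of a subsample turns a
uniformly random shattered set into a voter that labels each relevant data
point correctly with probability at least $2/3$. A poll of logarithmically
many voters then compresses the data. The proof needs no one-inclusion graph,
boosting, minimax theorem, or leave-one-out analysis. The only results it
quotes are the inequalities of Markov and Hoeffding.
\end{abstract}

\section{Introduction}

A learner in the PAC model \citep{valiant} sees independent labeled examples
from an unknown distribution and must predict the labels of new ones. A
hypothesis class can make this feasible in two ways. It can be a promise about
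the labels, as in \emph{realizable} learning, or a standard against which the
learner is judged, as in \emph{agnostic} learning. \citet{hp} introduced
\emph{comparative learning}, which has one class for each purpose: the labels
follow a hypothesis in a \emph{source class} $S$, and the learner's error must
come within $\varepsilon$ of the best error in a \emph{benchmark class} $B$.

Their main theorem says that the relevant parameter is the \emph{mutual VC
dimension} $d=\vc(S,B)$, the size of the largest set that both classes
shatter. For failure probability $\delta$ and $d\ge2$, the sample complexity
lies between
\[
\Omega\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)
\qquad\text{and}\qquad
O\left(\frac{d\log^2(d/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).
\]
The difficulty is in the upper bound. Each class may have infinite VC
dimension, so minimizing the empirical error over $S$ or over $B$ can fail.
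Hu and Peale reduce the task to agnostic learning of a class of \emph{partial}
hypotheses and then invoke a theorem of \citet*{ahhm}. Unwinding that theorem,
one has to bound the edge density of one-inclusion graphs, orient their edges,
extract a weak learner by a leave-one-out argument \citep{hlw}, and boost the
weak learner to a sample compression scheme. A generalization bound for
compression finishes the proof. In this paper, we replace everything before
that last step with two paragraphs of counting.

\subsection{Our Contributions}

\paragraph{Compression Directly from Shattering.}
Consider $n$ data points on which some $s\in S$ and some $b\in B$ are both
correct. For a subsample $T$, let $\cF(T)$ consist of the sets of sampled
individuals that remain mutually shattered once both classes are required to
fit $T$. We choose $T$ to minimize
\[
(3/2)^{|T|}\,|\cF(T)|.
\]
Each $A\in\cF(T)$ casts a vote on an individual $x$: it votes $1$ exactly when
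it stays shattered after $x$ is labeled $1$. Minimality gives both
$|T|=O(d\log n)$ and a two-thirds majority for the correct label at every data
point. Hence $T$ and $O(\log n)$ random voters, each of size at most $d$,
determine all the labels (Lemma~\ref{lm:poll}).

\paragraph{A Complete Proof of the Characterization.}
A union bound turns this lemma into the upper bound. We also include a short
version of the classical lower-bound argument, so that all of
\citet[Theorem~3.1]{hp} is proved here (Theorem~\ref{thm:main}). The same
proof gives the agnostic upper bound of \citet{ahhm} on which the original
proof relies (Remark~\ref{remark:agnostic}).

\subsection{Related Work}

The closest argument to ours is the quasipolynomial Sauer--Shelah--Perles
lemma of \citet{ahhm}, which is separate from their learning theorem. It
predicts the label that preserves more shattered sets, so that each mistake
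halves their number. The inequality behind it, Claim~\ref{claim:split} below,
goes back to \citet{pajor}. That predictor must know the entire finite domain
in order to count, so running it on a sample does not give a compression
scheme. Our observation is that demanding a two-thirds majority costs only a
constant factor, and lets the count be replaced by a small poll that fits
inside the compressed sample. To our knowledge, this route to the learning
theorem is new.

The other ingredients also have precedents. Shattered sets vote on labels in
the active learning algorithms of \citet{hanneke}, and \citet{goel} use
constant-factor drops in the probability of shattering for prediction with
abstention. \citet{chernikov} derives labelings from tuples of shattered
subsets of the sample, together with a minimax argument, to construct proper
compression schemes for VC classes. Sparsifying a majority vote by sampling is
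a step in the compression scheme of \citet{my}, where the distribution over
voters comes from the minimax theorem; ours is explicit and uniform. The
passage from compression to generalization is due to \citet{lw} (see also
\citealp{graepel}), and compressing only the points that a benchmark gets
right is an idea of \citet{dmy}. Our lower bound follows \citet{behw} and
\citet{ehkv}.

A second route to agnostic bounds first builds a leave-one-out learner and
then converts it to a PAC learner by martingale arguments and validation
\citep{dky,mqz}. \citet{pabbaraju} combines this conversion with a count of
shattered configurations in the setting of list learning. Along the same
route, \citet{zou} recently proved the optimal agnostic bound
$O((d+\log(1/\delta))/\varepsilon^2)$ for partial classes. Through the
reduction of Hu and Peale, this removes the factor $\log^2(d/\varepsilon)$
above, an improvement that we do not recover. It takes considerably more
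machinery: besides the leave-one-out learner and its conversion, it uses a
chaining argument over the covers of \citet{ahmw}, which are themselves built
from sample compression.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} states
the theorem, whose two bounds are proved in Sections~\ref{sec:upper}
and~\ref{sec:lower}.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \citet{hp}. Fix a set $X$ of \emph{individuals} and
two non-empty classes $S,B\subseteq\{-1,1,*\}^X$, where $*$ stands for an
undefined label. A \emph{data point} is an element of $X\times\{-1,1\}$. As in
their paper, distributions have countable support, so measurability is not a
concern. Given a distribution $\mu$ over data points, we write
$\error(h):=\Pr_{(x,y)\sim\mu}[h(x)\ne y]$. In particular, the label $*$ is
always a mistake.

\subsection{Mutual Shattering}

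A set $T$ of data points is \emph{feasible} if there are $s\in S$ and $b\in B$
with $s(x)=b(x)=y$ for all $(x,y)\in T$. Subsets of feasible sets are
feasible, and no feasible set contains both $(x,1)$ and $(x,-1)$.

\begin{definition}
A set $A\subseteq X$ is \emph{shattered given $T$} if
$T\cup\{(x,\xi(x)):x\in A\}$ is feasible for every $\xi:A\to\{-1,1\}$. The
\emph{mutual VC dimension} $\vc(S,B)$ is the supremum of $|A|$ over the sets
$A$ that are shattered given $\emptyset$.
\end{definition}

Being shattered given $\emptyset$ is the same as being shattered by $S$ and by
$B$ in the usual sense. A set that is shattered given $T$ is also shattered
given any subset of $T$, and so has size at most $\vc(S,B)$.

\subsection{Other Notation and Basic Facts}

We abbreviate $T\cup\{(x,y)\}$ to $T+(x,y)$. We write $[n]:=\{1,\ldots,n\}$
and $\log_+u:=\log_2\max\{2,u\}$, and we set $\sign(0):=1$. A set with at most
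$n$ elements has at most $(n+1)^k$ subsets of size at most $k$, since each can
be written as a list of length $k$ padded with blanks.

We use the inequality of \citet{hoeffding} in the following form. If $Z$ is a
sum of at most $n$ independent $\{0,1\}$-valued random variables and $t>0$,
then each of the events $Z\ge\mathbb E Z+t$ and $Z\le\mathbb E Z-t$ has
probability at most $e^{-2t^2/n}$.

\section{Sample Complexity of Comparative Learning}
\label{sec:main}

\begin{definition}[Comparative learning \citep{hp}]
The sample complexity $\scomp(S,B,\varepsilon,\delta)$ is the least $n$ for
which some, possibly randomized, learner has the following guarantee. For
every distribution $\mu$ under which some $s\in S$ has $\error(s)=0$, the
learner maps $n$ i.i.d.\ data points from $\mu$ to a model $f:X\to\{-1,1\}$
that, with probability at least $1-\delta$, satisfies
\[
\error(f)\le{\inf}_{b\in B}\error(b)+\varepsilon.
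\]
\end{definition}

\begin{theorem}[{\citealp[Theorem~3.1]{hp}}]
\label{thm:main}
Let $d:=\vc(S,B)$ and $\varepsilon,\delta\in(0,1/4)$. Then
\begin{equation}
\label{eq:upper}
\scomp(S,B,\varepsilon,\delta)
=O\left(\frac d{\varepsilon^2}\log_+^2\left(\frac d\varepsilon\right)
+\frac1{\varepsilon^2}\log\frac1\delta\right).
\end{equation}
If $d\ge2$, then also
\begin{equation}
\label{eq:lower}
\scomp(S,B,\varepsilon,\delta)
=\Omega\left(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\right).
\end{equation}
\end{theorem}

\subsection{Upper Bound}
\label{sec:upper}

We may assume that $d$ is finite. For a sample size $n\ge1$, put
$r:=\lceil18\ln(n+1)\rceil$. Any set $T$ of data points and any $A\subseteq X$
define a \emph{voter} $g_{T,A}:X\to\{-1,1\}$ by
\[
g_{T,A}(x):=
\begin{cases}
1,&\text{if $A$ is shattered given $T+(x,1)$};\\
-1,&\text{otherwise}.
\end{cases}
\]
Our learner, Algorithm~\ref{alg:poll}, forms small polls of voters from its
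input and returns the one that fits the data best. Lemma~\ref{lm:poll}
guarantees that a good poll exists.

\begin{algorithm}[ht]
\caption{Comparative learning for $(S,B)$ by polling shattered sets}
\label{alg:poll}
\KwIn{data points $(x_1,y_1),\ldots,(x_n,y_n)$.}
\KwOut{model $f:X\to\{-1,1\}$.}
\ForEach{tuple $D=(I,J_1,\ldots,J_r)$ of subsets of $[n]$ with $|I|\le dr$ and
all $|J_j|\le d$}{
  $T\gets\{(x_i,y_i):i\in I\}$, and $A_j\gets\{x_i:i\in J_j\}$ for $j\in[r]$\;
  $f_D\gets\sign(g_{T,A_1}+\cdots+g_{T,A_r})$\;
}
\Return a model $f_D$ with the fewest mistakes on the input\;
\end{algorithm}

\begin{lemma}
\label{lm:poll}
Let $P$ be a feasible set of at most $n$ data points, and let $U$ be the set of
individuals appearing in $P$. There are a set $T\subseteq P$ of size at most
$dr$ and sets $A_1,\ldots,A_r\subseteq U$ of size at most $d$ such that
\[
\sign\big(g_{T,A_1}(x)+\cdots+g_{T,A_r}(x)\big)=y
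\qquad\text{for all }(x,y)\in P.
\]
\end{lemma}

We deduce the upper bound by the usual compression argument, and then return
to the lemma.

\begin{proof}[Proof of \eqref{eq:upper}]
Put $q:=2dr$, and suppose that
\begin{equation}
\label{eq:n}
n\ge\frac8{\varepsilon^2}\left(q\ln(n+1)+\ln\frac2\delta\right).
\end{equation}
In particular, $q\le\varepsilon n/4$. Let $M(h)$ count the indices $i\in[n]$
with $h(x_i)\ne y_i$, and fix $b\in B$ whose error is within $\varepsilon/4$
of the infimum over $B$.

For a fixed tuple $D$, the model $f_D$ depends only on the data points whose
indices occur in $D$, and there are at most $q$ of these. Conditioned on them,
the other data points are i.i.d.\ from $\mu$, and the expected number of
mistakes of $f_D$ among them is at least $n\cdot\error(f_D)-q$. By Hoeffding's
inequality, each of the bounds
\begin{equation}
\label{eq:good}
n\cdot\error(f_D)\le M(f_D)+q+\varepsilon n/4,
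\qquad
M(b)\le n\cdot\error(b)+\varepsilon n/4
\end{equation}
fails with probability at most $e^{-\varepsilon^2n/8}$. There are at most
$(n+1)^q$ tuples, and $2(n+1)^qe^{-\varepsilon^2n/8}\le\delta$ by
\eqref{eq:n}. Thus, with probability at least $1-\delta$, \eqref{eq:good}
holds for all $D$.

The source hypothesis labels every data point correctly, so
$P:=\{(x_i,y_i):b(x_i)=y_i\}$ is feasible. By Lemma~\ref{lm:poll}, some $f_D$
is correct on all of $P$. The output $f$ therefore has $M(f)\le M(b)$, and
\eqref{eq:good} gives
\[
\error(f)\le\error(b)+3\varepsilon/4\le{\inf}_{b'\in B}\error(b')+\varepsilon.
\]

It remains to choose $n$. Since $q\le40d\ln(n+1)$, condition \eqref{eq:n}
holds once $n\ge16\varepsilon^{-2}\ln(2/\delta)$ and $n\ge K\ln^2(n+1)$, where
$K:=640d/\varepsilon^2$. The second requirement is vacuous if $d=0$, and
otherwise holds for all $n\ge4K\ln^2K$. This gives \eqref{eq:upper}.
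\end{proof}

We now turn to Lemma~\ref{lm:poll}. With $P$ and $U$ as in its statement,
define
\[
\cF(T):=\{A\subseteq U: A\text{ is shattered given }T\}.
\]
The next claim shows that if one label of $x$ preserves most of this family,
then the opposite label destroys most of it.

\begin{claim}
\label{claim:split}
For $T\subseteq P$ and $x\in U$, the families $\cF_+:=\cF(T+(x,1))$ and
$\cF_-:=\cF(T+(x,-1))$ are contained in $\cF(T)$ and satisfy
$|\cF_+|+|\cF_-|\le|\cF(T)|$.
\end{claim}

\begin{proof}
Containment holds because subsets of feasible sets are feasible. No member of
$\cF_+$ or $\cF_-$ contains $x$, because no feasible set gives $x$ both
labels. If $A\in\cF_+\cap\cF_-$, then $A\cup\{x\}\in\cF(T)$. Hence $\cF(T)$
has at least $|\cF_+\cup\cF_-|$ members that avoid $x$ and at least
$|\cF_+\cap\cF_-|$ members that contain $x$. These two numbers sum to
$|\cF_+|+|\cF_-|$.
\end{proof}

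\begin{proof}[Proof of Lemma~\ref{lm:poll}]
Choose $T\subseteq P$ minimizing $(3/2)^{|T|}|\cF(T)|$. Since $T$ is feasible,
$\cF(T)$ contains the empty set. Comparing $T$ with $\emptyset$ gives
\[
(3/2)^{|T|}\le(3/2)^{|T|}|\cF(T)|\le|\cF(\emptyset)|\le(n+1)^d,
\]
so $|T|\le3d\ln(n+1)\le dr$. Now let $(x,y)\in P$. Comparing $T$ with
$T+(x,y)$, and then applying Claim~\ref{claim:split}, gives
\[
|\cF(T+(x,y))|\ge\tfrac23|\cF(T)|
\qquad\text{and}\qquad
|\cF(T+(x,-y))|\le\tfrac13|\cF(T)|.
\]
(The first inequality is trivial if $(x,y)\in T$.) For a uniformly random
$A\in\cF(T)$, it follows that $g_{T,A}(x)=y$ with probability at least $2/3$:
use the first inequality if $y=1$ and the second if $y=-1$.

Draw $A_1,\ldots,A_r$ independently and uniformly from $\cF(T)$. Each has size
at most $d$. By Hoeffding's inequality, the probability that at most $r/2$ of
the voters $g_{T,A_j}$ are correct on $(x,y)$ is at most
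$e^{-r/18}\le1/(n+1)$. Since $|P|\le n$, some outcome of the draw has a
correct strict majority on every point of $P$.
\end{proof}

\begin{remark}
\label{remark:agnostic}
The assumption on $\mu$ was used only to make $P=\{(x_i,y_i):b(x_i)=y_i\}$
feasible. If $S=B=H$, this set is feasible for every $\mu$, as we can take
$s=b$. Algorithm~\ref{alg:poll} is therefore an agnostic learner for any
partial class $H$ of VC dimension $d$, with sample complexity as in
\eqref{eq:upper}. This is the upper bound of \citet{ahhm}.
\end{remark}

\subsection{Lower Bound}
\label{sec:lower}

Both terms of \eqref{eq:lower} come from one family of distributions, which
hides a small amount of mass on a mutually shattered set.

\begin{proof}[Proof of \eqref{eq:lower}]
Let $m\ge1$, and let $\{u_0,\ldots,u_m\}$ be a set of $m+1$ individuals
shattered by both classes. For $\xi_0,\ldots,\xi_m\in\{-1,1\}$, let $\mu_\xi$
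put mass $1-3\varepsilon$ on $(u_0,\xi_0)$ and mass $3\varepsilon/m$ on
$(u_i,\xi_i)$ for each $i\in[m]$. Both $S$ and $B$ contain a hypothesis of
error zero under $\mu_\xi$. A comparative learner using $n$ data points must
therefore achieve error at most $\varepsilon$ with probability at least
$1-\delta$, for every $\xi$.

Draw $\xi$ uniformly at random, and let $N$ count the data points whose
individual is not $u_0$. Then $N$ is binomial with parameters $n$ and
$3\varepsilon$. Condition on the data and on the learner's randomness, and
suppose that $N<m/3$. More than $2m/3$ of $u_1,\ldots,u_m$ are unseen, and
their labels are still independent and uniform. Negating these labels
exchanges the correct and incorrect predictions on them. So with probability
at least $1/2$ the model is wrong on at least half of these individuals, and
then its error exceeds $(m/3)(3\varepsilon/m)=\varepsilon$. It follows that
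\[
\Pr[N<m/3]\le2\delta.
\]
We use this twice. By Markov's inequality and $\delta<1/4$,
\[
1/2<\Pr[N\ge m/3]\le9\varepsilon n/m,
\qquad\text{so}\qquad n\ge\frac m{18\varepsilon}.
\]
Also, since $e^{-2t}\le1-t$ for $t\in[0,3/4]$,
\[
e^{-6\varepsilon n}\le(1-3\varepsilon)^n=\Pr[N=0]\le2\delta\le\sqrt\delta,
\qquad\text{so}\qquad n\ge\frac{\ln(1/\delta)}{12\varepsilon}.
\]
If $d$ is finite, take $m=d-1\ge d/2$ and average the two bounds. If $d$ is
infinite, $m$ can be arbitrarily large, and no finite $n$ suffices.
\end{proof}

\end{document}
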